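\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem*{mtheorem}{Main Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\K}{\mathbf{K}\,}
\newcommand{\W}{\mathbb{W}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\At}{\mathit{At}}
\newcommand{\Atoms}{\mathit{Atoms}}
\newcommand{\EQB}{\mathrm{EQB}}
\newcommand{\oU}{\overline{U}}
\newcommand{\oX}{\overline{X}}
\newcommand{\tuple}[1]{\langle #1\rangle}

\title{A Direct Proof of Epistemic Splitting for\\
Founded Autoepistemic Equilibrium Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

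\begin{document}
\maketitle

\begin{abstract}
\emph{Epistemic splitting} allows the world views of an epistemic logic program
to be computed in two stages, provided that its upper part refers to its lower
part only through subjective literals. Fandinno showed in 2019 that
\emph{Founded Autoepistemic Equilibrium Logic} (FAEEL) has this property. His
proof characterises FAEEL as the intersection of Gelfond's original semantics
with an auxiliary logic, and then uses a splitting theorem for each of the two.
We prove the same theorem, for arbitrary and possibly infinite propositional
programs, directly from the definition of FAEEL. Two short lemmas show that
equilibrium belief models already split before the autoepistemic fixpoint
condition is imposed, and the theorem follows by taking fixpoints. The proof
uses no other semantics and no earlier splitting theorem.
\end{abstract}

\noindent\textbf{Keywords:} Answer Set Programming, Epistemic Logic Programs,
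Equilibrium Logic, Splitting

\section{Introduction}

\emph{Epistemic logic programs} \citep{Gelfond91} are logic programs that can
query their own stable models. A rule body may contain a \emph{subjective
literal} such as $\K a$, which asks whether $a$ belongs to all of them. The
meaning of a program is then given by its \emph{world views}, each of which is
a set of sets of atoms. Consider, for instance, the rules
\begin{equation}\label{eq:intro}
a\vee b \qquad\qquad c\leftarrow\neg\K a .
\end{equation}
The first rule alone has the world view\footnote{Following the literature, we
enclose sets of interpretations in square brackets.} $[\{a\},\{b\}]$, in which
$\K a$ is false. The second rule should then derive $c$, giving
$[\{a,c\},\{b,c\}]$. A semantics satisfies \emph{epistemic splitting}
\citep{CFF19b} when reasoning by layers in this way always yields exactly the
world views of the whole program. This is an epistemic counterpart of the
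splitting theorem of \citet{LT94}.

Gelfond's original semantics (G91) has this property, but it also admits
beliefs that support themselves. For example, it accepts $[\{a\}]$ as a world
view of
\begin{equation}\label{eq:self}
a\leftarrow\K a .
\end{equation}
\citet{CFF19a} introduced \emph{Founded Autoepistemic Equilibrium Logic}
(FAEEL) to exclude such world views, and \citet{Fandinno19} proved that FAEEL
still satisfies epistemic splitting. That proof, the only one we know of, is
indirect. It introduces a further logic, called FEEL, shows that the
FAEEL-world views are those common to FEEL and G91, and splits the two
semantics separately.

The contribution of this paper is a short, self-contained proof of Fandinno's
theorem. The FAEEL-world views of a program $\Pi$ are by definition the
fixpoints of an operator $F_\Pi$, which is defined in terms of certain minimal
models, the equilibrium belief models. We split these models rather than the
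world views. This factorises $F_\Pi(\W)$ for \emph{every} argument $\W$, whether
a fixpoint or not, and the theorem can be read off the factorisation.

Section~\ref{sec:background} gives the definitions. Section~\ref{sec:models}
proves two lemmas about belief models, and Section~\ref{sec:main} derives the
theorem from them. Section~\ref{sec:related} compares the argument with earlier
work, and Section~\ref{sec:conclusions} concludes. Three routine facts are
verified in the appendix.

\section{Background}\label{sec:background}

Fix a possibly infinite set of atoms $\At$. \emph{Formulas} are built from
atoms and $\bot$ with $\wedge$, $\vee$, $\to$ and the unary operator
$\mathbf{K}$. We write $\psi\leftarrow\varphi$ for $\varphi\to\psi$,
$\neg\varphi$ for $\varphi\to\bot$, and $\top$ for $\neg\bot$. A \emph{theory}
is any set of formulas. We denote by $\Atoms(\cdot)$ the set of atoms occurring
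in a formula or theory, and by $\oX$ the complement $\At\setminus X$ of a set
of atoms $X$.

\subsection{Founded Autoepistemic Equilibrium Logic}

The semantics below is that of \citet{CFF19a}. An \emph{HT-interpretation} is a
pair $\tuple{H,T}$ with $H\subseteq T\subseteq\At$, and $\tuple{T,T}$ is
identified with $T$. A \emph{belief view} $\W$ is a non-empty set of
HT-interpretations. A \emph{belief interpretation} $\I=(\W,w)$ consists of a
belief view and an HT-interpretation $w$, the \emph{real world}, which need not
belong to $\W$.

For $X\subseteq\At$, put
\[
\tuple{H,T}^t=T, \qquad\qquad \tuple{H,T}|_X=\tuple{H\cap X,\,T\cap X}.
\]
Both operations apply to belief views member by member, and to belief
interpretations component by component. Any of these objects is \emph{total} if
$(\cdot)^t$ leaves it unchanged. Note that the two operations commute, and that
$\I$ is total iff both $\I|_X$ and $\I|_{\oX}$ are total.

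Satisfaction by $\I=(\W,\tuple{H,T})$ is defined recursively:
\begin{itemize}[itemsep=0pt]
\item $\I\not\models\bot$, and $\I\models a$ iff $a\in H$, for $a\in\At$;
\item $\I\models\varphi\wedge\psi$ iff $\I\models\varphi$ and $\I\models\psi$;
\item $\I\models\varphi\vee\psi$ iff $\I\models\varphi$ or $\I\models\psi$;
\item $\I\models\varphi\to\psi$ iff every $\J\in\{\I,\I^t\}$ that satisfies
      $\varphi$ also satisfies $\psi$;
\item $\I\models\K\varphi$ iff $(\W,v)\models\varphi$ for all $v\in\W$.
\end{itemize}
The last condition does not involve the real world, so we also write it as
$\W\models\K\varphi$. We call $\I=(\W,w)$ a \emph{belief model} of a theory
$\Gamma$, and write $\I\Vdash\Gamma$, if $(\W,v)\models\varphi$ for all
$\varphi\in\Gamma$ and all $v\in\W\cup\{w\}$.

\begin{definition}[Equilibrium belief model]\label{def:eqb}
A total belief model $\I$ of $\Gamma$ is an \emph{equilibrium belief model} of
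$\Gamma$, in symbols $\I\in\EQB[\Gamma]$, if every belief model $\J$ of
$\Gamma$ with $\J^t=\I$ is total.
\end{definition}

The original wording asks that $\I$ be a $\preceq$-minimal belief model, for
the following order. Let $\tuple{H',T'}\le\tuple{H,T}$ mean that $T'=T$ and
$H'\subseteq H$. Then $(\W',w')\preceq(\W,w)$ if $w'\le w$, each member of $\W$
lies above a member of $\W'$, and each member of $\W'$ lies below a member of
$\W$. For total $\I$, the relation $\J\preceq\I$ says exactly that $\J^t=\I$,
so the two wordings agree.

\begin{definition}[World view]
For a total belief view $\W$, let
\[
F_\Gamma(\W)=\{\,T\subseteq\At \mid (\W,T)\in\EQB[\Gamma]\,\}.
\]
We call $\W$ a \emph{FAEEL-world view} of $\Gamma$ if $\W=F_\Gamma(\W)$.
\end{definition}

The following facts are routine. Their proofs are in Appendix~\ref{sec:proofs}.

\begin{proposition}\label{prop:basic}
Let $\I$ be a belief interpretation and let $X\subseteq\At$.
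\begin{enumerate}[label=\textup{(\roman*)},itemsep=0pt]
\item \textup{(Persistence)} If $\I\models\varphi$, then $\I^t\models\varphi$.
\item \textup{(Locality)} If $\Atoms(\varphi)\subseteq X$, then
      $\I\models\varphi$ iff $\I|_X\models\varphi$. If
      $\Atoms(\Gamma)\subseteq X$, then $\I\Vdash\Gamma$ iff
      $\I|_X\Vdash\Gamma$.
\item If $\Atoms(\Gamma)\subseteq X$, then $F_\Gamma(\W)\subseteq 2^X$ for
      every total belief view $\W$.
\end{enumerate}
\end{proposition}

\subsection{Epistemic Logic Programs and Epistemic Splitting}

An \emph{objective literal} is an atom, $\top$ or $\bot$, preceded by at most
two negations. A \emph{subjective literal} is a formula $\K l$, with $l$ an
objective literal, preceded by at most two negations. A \emph{program} is a
possibly infinite set of \emph{rules}
\[
a_1\vee\dots\vee a_n\leftarrow L_1\wedge\dots\wedge L_m \qquad (n,m\ge 0),
\]
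where the $a_i$ are atoms and the $L_j$ are literals of either kind. The
disjunction is the \emph{head} ($\bot$ if $n=0$) and the conjunction is the
\emph{body} ($\top$ if $m=0$). The remaining notions are due to \citet{CFF19b}.

\begin{definition}[Epistemic splitting set]
A set $U\subseteq\At$ is an \emph{epistemic splitting set} of a program $\Pi$
if $\Pi$ is the disjoint union of a \emph{bottom} $B_U(\Pi)$ and a \emph{top}
$T_U(\Pi)$ such that $\Atoms(B_U(\Pi))\subseteq U$ and atoms of $U$ occur in
$T_U(\Pi)$ only inside subjective literals.
\end{definition}

When there are several such partitions, we fix an arbitrary one. For a total
belief view $\W_b$, the program $E_U(\Pi,\W_b)$ results from $T_U(\Pi)$ by
replacing each $\K l$ with $\Atoms(l)\subseteq U$ by $\top$ if
$\W_b\models\K l$, and by $\bot$ if not. All its atoms therefore lie in $\oU$.
Under a given semantics, a \emph{solution} of $\Pi$ with respect to $U$ is a
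pair $\tuple{\W_b,\W_t}$ in which $\W_b$ is a world view of $B_U(\Pi)$ and
$\W_t$ is a world view of $E_U(\Pi,\W_b)$. Families of sets of atoms are
combined by the product
\[
\W_b\sqcup\W_t=\{\,S_b\cup S_t\mid S_b\in\W_b,\ S_t\in\W_t\,\}.
\]

\begin{property}[Epistemic splitting]\label{property}
For every program $\Pi$ and every epistemic splitting set $U$ of $\Pi$, the
world views of $\Pi$ are exactly the products $\W_b\sqcup\W_t$ where
$\tuple{\W_b,\W_t}$ is a solution of $\Pi$ with respect to $U$.
\end{property}

\section{Splitting Belief Models}\label{sec:models}

To compare minimality for a program with minimality for its parts, we have to
pass between belief interpretations and their restrictions. The first lemma
lifts an interpretation from one part of the signature, keeping it total on the
other part.

\begin{lemma}[Lifting]\label{lem:lift}
Let $\I$ be a total belief interpretation, let $X\subseteq\At$, and let $\J'$
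be a belief interpretation with $(\J')^t=\I|_X$. Then there is a belief
interpretation $\J$ with
\[
\J^t=\I, \qquad \J|_X=\J', \qquad \J|_{\oX}=\I|_{\oX}.
\]
\end{lemma}

\begin{proof}
Write $\I=(\W,T)$ and $\J'=(\V',\tuple{H,T\cap X})$. Take
$\J=(\V,\tuple{H\cup(T\setminus X),T})$, where
\[
\V=\{\,\tuple{G\cup(S\setminus X),\,S}\mid S\in\W,\ \tuple{G,S\cap X}\in\V'\,\}.
\]
The operations $(\cdot)^t$, $|_X$ and $|_{\oX}$ send
$\tuple{G\cup(S\setminus X),S}$ to $S$, $\tuple{G,S\cap X}$ and $S\setminus X$,
respectively. Since $(\V')^t=\W|_X$, every member of $\W$ and every member of
$\V'$ is used in forming $\V$. This gives the three equalities for the views,
and the same computation gives them for the real worlds.
\end{proof}

The second lemma says that belief models split as soon as they are total on
\emph{one} side of the splitting set. Here and in
Proposition~\ref{prop:eqb}, $\Pi$ is a program with epistemic splitting set
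$U$, $\W$ is an arbitrary total belief view, and
\[
B=B_U(\Pi), \qquad\qquad E=E_U(\Pi,\W|_U).
\]

\begin{lemma}\label{lem:split}
Let $\J=(\V,w)$ be a belief interpretation with $\V^t=\W$. If $\J|_U$ or
$\J|_{\oU}$ is total, then
\[
\J\Vdash\Pi \quad\text{iff}\quad \J|_U\Vdash B \ \text{ and }\ \J|_{\oU}\Vdash E.
\]
\end{lemma}

\begin{proof}
By locality, the right-hand side is equivalent to $\J\Vdash B\cup E$. The
hypotheses remain true when $w$ is replaced by a member of $\V$. So it suffices
to show that $\J\models r$ iff $\J\models r'$, for each rule $r\in T_U(\Pi)$
and the rule $r'\in E$ obtained from it.

\emph{Case 1: $\J|_U$ is total.} Then $\J$ and $\J^t$ have the same restriction
to $U$, whose view is $\W|_U$. By locality, each replaced formula $\K l$ has,
in both $\J$ and $\J^t$, the truth value of the constant that replaces it.
These occurrences lie in the scope of no other $\mathbf{K}$, so evaluating $r$
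in $\J$ consults them only in $\J$ and $\J^t$. Hence $\J\models r$ iff
$\J\models r'$.

\emph{Case 2: $\J|_{\oU}$ is total.} Then $\J$ and $\J^t$ have the same
restriction to $\oU$. By locality, they agree on the common head $\psi$ of $r$
and $r'$. We claim that, for any formula $\varphi$,
\[
\J\models\varphi\to\psi \quad\text{iff}\quad \J^t\models\varphi\to\psi .
\]
From left to right this is persistence. Conversely, suppose that
$\J^t\models\varphi\to\psi$ and $\J\models\varphi$. Persistence gives
$\J^t\models\varphi$, so $\J^t\models\psi$, and so $\J\models\psi$. This proves
the claim. Using it twice, and applying Case~1 to $\J^t$ in between, we get
\[
\J\models r \iff \J^t\models r \iff \J^t\models r' \iff \J\models r'. \qedhere
\]
\end{proof}

\begin{example}
The totality hypothesis cannot be dropped. Let $\Pi$ consist of
rule~\eqref{eq:self} and $c\leftarrow\K a$, and let $U=\{a\}$ and
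$\W=[\{a,c\}]$, so that $E=\{c\leftarrow\top\}$. For
$w=\tuple{\emptyset,\{a,c\}}$, the interpretation $\J=([w],w)$ is a belief
model of $\Pi$, but $\J|_{\oU}$ is not a belief model of $E$.
\end{example}

\section{Epistemic Splitting in Founded Autoepistemic Equilibrium Logic}
\label{sec:main}

We can now split equilibrium belief models. In one direction the totality
needed by Lemma~\ref{lem:split} is supplied by lifting. In the other it is
forced by the minimality of the bottom.

\begin{proposition}\label{prop:eqb}
For every total belief interpretation $\I=(\W,T)$,
\[
\I\in\EQB[\Pi] \quad\text{iff}\quad
\I|_U\in\EQB[B] \ \text{ and }\ \I|_{\oU}\in\EQB[E].
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:split}, $\I\Vdash\Pi$ iff $\I|_U\Vdash B$ and
$\I|_{\oU}\Vdash E$. We may assume that all three hold, since otherwise both
sides of the statement are false. It remains to compare minimality.

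Suppose that $\I\in\EQB[\Pi]$. Let $(X,\Gamma)$ be either $(U,B)$ or $(\oU,E)$,
and let $\J'\Vdash\Gamma$ with $(\J')^t=\I|_X$. Lift $\J'$ to $\J$ by
Lemma~\ref{lem:lift}. The restrictions of $\J$ are $\J'$ and the total
interpretation $\I|_{\oX}$, and each is a belief model of the corresponding
program, $B$ or $E$. Hence $\J\Vdash\Pi$ by Lemma~\ref{lem:split}. As
$\J^t=\I$, it follows that $\J$ is total, and so is $\J'=\J|_X$. Thus
$\I|_X\in\EQB[\Gamma]$.

Conversely, suppose that $\I|_U\in\EQB[B]$ and $\I|_{\oU}\in\EQB[E]$, and let
$\J\Vdash\Pi$ with $\J^t=\I$. By locality $\J|_U\Vdash B$, and
$(\J|_U)^t=\I|_U$, so $\J|_U$ is total. Lemma~\ref{lem:split} now gives
$\J|_{\oU}\Vdash E$, and $(\J|_{\oU})^t=\I|_{\oU}$, so $\J|_{\oU}$ is total as
well. Hence $\J$ is total, and $\I\in\EQB[\Pi]$.
\end{proof}

\begin{mtheorem}[\citealp{Fandinno19}]
FAEEL satisfies epistemic splitting. Moreover, for every FAEEL-world view $\W$
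of a program $\Pi$ with epistemic splitting set $U$, the pair
$\tuple{\W|_U,\W|_{\oU}}$ is a solution of $\Pi$ with respect to $U$, and
$\W=\W|_U\sqcup\W|_{\oU}$.
\end{mtheorem}

\begin{proof}
For every total belief view $\W$ we have
\begin{equation}\label{eq:factor}
F_\Pi(\W)\;=\;F_{B_U(\Pi)}(\W|_U)\;\sqcup\;F_{E_U(\Pi,\W|_U)}(\W|_{\oU}).
\end{equation}
Indeed, by Proposition~\ref{prop:basic}(iii) the two factors are contained in
$2^U$ and $2^{\oU}$, respectively. So $T$ belongs to their product iff
$T\cap U$ belongs to the first and $T\setminus U$ to the second, and by
Proposition~\ref{prop:eqb} this means that $T\in F_\Pi(\W)$. Note also that,
for non-empty $\W_b\subseteq 2^U$ and $\W_t\subseteq 2^{\oU}$,
\begin{equation}\label{eq:recover}
(\W_b\sqcup\W_t)|_U=\W_b, \qquad\qquad (\W_b\sqcup\W_t)|_{\oU}=\W_t .
\end{equation}

Let $\W$ be a world view of $\Pi$. Then $\W=F_\Pi(\W)$ is the product
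in~\eqref{eq:factor}, and both factors are non-empty because $\W$ is.
By~\eqref{eq:recover}, the first factor equals $\W|_U$ and the second equals
$\W|_{\oU}$. This says that $\tuple{\W|_U,\W|_{\oU}}$ is a solution and that
$\W=\W|_U\sqcup\W|_{\oU}$.

Conversely, let $\tuple{\W_b,\W_t}$ be a solution and put
$\W=\W_b\sqcup\W_t$. Proposition~\ref{prop:basic}(iii) and~\eqref{eq:recover}
give $\W|_U=\W_b$ and $\W|_{\oU}=\W_t$. Then~\eqref{eq:factor} reads
$F_\Pi(\W)=\W_b\sqcup\W_t=\W$, so $\W$ is a world view of $\Pi$.
\end{proof}

\begin{remark}
The proofs apply unchanged to some theories that are not programs. The bottom
may be any theory with atoms in $U$. The top may be any set of implications
$\varphi\to\psi$ such that $\Atoms(\psi)\subseteq\oU$ and $\varphi$ is built
with $\wedge$, $\vee$ and $\to$ from two kinds of components: formulas with
atoms in $\oU$, and formulas $\K\chi$ with atoms in $U$. The components of the
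second kind are then the ones replaced by truth constants in $E_U$.
\end{remark}

\section{Related work}\label{sec:related}

Splitting goes back to \citet{GP92} for autoepistemic logic and to \citet{LT94}
for logic programs. \citet{Watson00} gave a version for epistemic
specifications. Property~\ref{property} was formulated, and proved for G91, by
\citet{CFF19b,CFF21}, and top-down variants are studied by \citet{CF24}. For an
extended account of FAEEL, see \citet{CFF20}.

The closest work is that of \citet{Fandinno19}, whose results we cite by their
numbers in the arXiv version. His proof of the Main Theorem has three parts.
The first is the characterisation of FAEEL by FEEL and G91 (Theorem~4), proved
through a further notion of weak autoepistemic world view. The second is a
splitting theorem for FEEL (Theorem~5), obtained from three propositions and
six lemmas. The third is the splitting theorem for G91, which in turn rests on
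the theorem of Lifschitz and Turner.

Our proof takes several ideas from the second part. Proposition~\ref{prop:eqb}
is the analogue, for belief interpretations, of his Proposition~5 on FEEL-world
views. Locality corresponds to his ``free atom invariance'', and his proof of
Proposition~4 already uses the minimality of the bottom to fix the subjective
literals in the top. The main difference is that we carry an arbitrary real
world $T$ through the argument. Because $T$ need not belong to $\W$,
Proposition~\ref{prop:eqb} also determines which sets must be \emph{added} to
$\W$ by the fixpoint condition. That was the role of G91, so the first and
third parts are no longer needed. The second part is replaced by
Lemmas~\ref{lem:lift} and~\ref{lem:split}, which need no case analysis on the
literals of a rule.

Other ingredients are also familiar. Persistence is Proposition~1 of
\citet{CFF19a}. Case~2 of Lemma~\ref{lem:split} reflects a principle behind the
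splitting of non-epistemic theories: a formula acts as a mere constraint on
atoms that do not occur in its heads \citep{Ferraris11,FLLP09}. Deriving a
splitting theorem from a decomposition of a semantic operator is the method
developed in general by \citet{VGD06}, and the proof for G91 proceeds similarly
with the stable models of the subjective reduct.

Finally, Lemma~\ref{lem:lift} joins interpretations along the members of $\W$,
whereas the corresponding step in \citet{Fandinno19} uses $\sqcup$. The
distinction matters when $\W$ is not a product, which can happen in FEEL. A
total belief view $\W$ is a \emph{FEEL-world view} of $\Pi$ if it is the unique
belief view $\V$ such that $\V^t=\W$ and $(\V,v)\models r$ for all $v\in\V$ and
$r\in\Pi$.

\begin{example}
Let $\Pi=\{a\vee b,\ c\vee d\}$, $U=\{a,b\}$ and $\W=[\{a,c\},\{b,d\}]$. For
$T\in\W$, a pair $\tuple{H,T}$ satisfies both rules iff $H=T$, so $\W$ is a
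FEEL-world view of $\Pi$. However, any product of a family in $2^U$ with a
family in $2^{\oU}$ that includes $\W$ also contains $\{a,d\}$.
\end{example}

So FEEL does not satisfy Property~\ref{property}, and Theorem~5 of the arXiv
version does not hold as stated. The example does not affect the use of that
theorem in the proof of the Main Theorem there, where only products arise.

\section{Conclusions}\label{sec:conclusions}

We have derived epistemic splitting for FAEEL from the definitions alone.
Belief models of a program split whenever they are total on one side of an
epistemic splitting set, and this suffices to split equilibrium belief models.
The resulting identity~\eqref{eq:factor} holds for all total belief views, and
epistemic splitting is what it says about fixpoints.

\appendix
\section{Proof of Proposition~\ref{prop:basic}}\label{sec:proofs}

Parts (i) and (ii) are proved by induction on $\varphi$, simultaneously for all
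$\I=(\W,\tuple{H,T})$. The cases of $\bot$, $\wedge$ and $\vee$ are immediate.

\smallskip\noindent
(i) For atoms, use $H\subseteq T$. For an implication, the condition defining
satisfaction by $\I^t$ is part of the condition for $\I$, because
$(\I^t)^t=\I^t$. For $\K\psi$, apply the induction hypothesis to $(\W,v)$ for
each $v\in\W$; as $v$ ranges over $\W$, $v^t$ ranges over $\W^t$.

\smallskip\noindent
(ii) An atom of $X$ belongs to $H$ iff it belongs to $H\cap X$. For an
implication, apply the induction hypothesis to $\I$ and to $\I^t$, using
$(\I^t)|_X=(\I|_X)^t$. For $\K\psi$, apply it to $(\W,v)$ for each $v\in\W$; as
$v$ ranges over $\W$, $v|_X$ ranges over $\W|_X$. The statement about belief
models follows by applying the statement about formulas to $(\W,v)$ for each
$v\in\W\cup\{\tuple{H,T}\}$.

\smallskip\noindent
(iii) Let $(\W,T)\in\EQB[\Gamma]$ and put $\J=(\W,\tuple{T\cap X,T})$. Then
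$\J$ and $(\W,T)$ have the same restriction to $X$, so $\J\Vdash\Gamma$
by~(ii). Since $\J^t=(\W,T)$, Definition~\ref{def:eqb} shows that $\J$ is
total. Hence $T\subseteq X$. \qed

\end{document}
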